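# Optimal regression and variable selection for graph-structured covariates on an arbitrary network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks are used in regression because the relevant covariates are expected to lie close together. We determine what this information is worth on a network that may have hubs, dense clusters and false edges, with no assumption on the signs or similarity of the coefficients. We give a randomized polynomial-time estimator whose error is governed by the log-determinant of the Laplacian of the relevant subgraph. This bound is sharp for every unweighted pattern of links without isolated vertices. The usual $\log p$ factor can disappear even when 99% of the neighbors of each relevant variable are irrelevant, a setting in which Laplacian smoothing gains nothing in rate. For $q$ relevant variables forming $g$ connected modules, we also find the minimax rate on every individual graph, and the same estimator attains it without knowing $q$ or $g$. The main tool is a random reduction of any network to one of maximum degree four.

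## 1. Introduction

Estimating $q$ nonzero regression coefficients among $p$ incurs a squared error of order $\sigma^2q\log(ep/q)/n$ [Raskutti, Wainwright and Yu (2011)]. The logarithm is the price of not knowing which variables matter. In genomics the covariates are often vertices of a network, and one hopes that the network lowers this price.

Li and Li (2008, 2010) proposed the graph-constrained estimator Grace, which adds a Laplacian quadratic form to the Lasso penalty. Their 2010 paper also introduced a sign-adjusted version, aGrace. Their simulations show large gains when entire modules are relevant, but their theorems do not quantify the gain. Later analyses of smoothing penalties include Huang, Ma, Li and Zhang (2011), Li et al. (2020) and Tran, Wei and Donnat (2022). These methods benefit when linked variables have similar coefficients. In a network assembled from high-throughput experiments, however, most neighbors of a relevant gene may be irrelevant.

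A second line of work constrains only the support. Some methods assume that it lies in a few prespecified groups or neighborhoods [Jacob, Obozinski and Vert (2009); Yu and Liu (2016)]. Others assume that it has few connected components [Huang, Zhang and Metaxas (2011)]. The closest result to ours is due to Hegde, Indyk and Schmidt (2015). On an unweighted graph of maximum degree $D$, their Steiner tree algorithm recovers $q$ variables in $g$ components from $O(q\log D+g\log(p/g))$ observations. Barik, Honorio and Tawarmalani (2017) showed that this order is necessary on certain graphs. It gives no gain when $D$ is a power of $p$. Sharper bounds follow by counting supports [Birgé and Massart (2001)], but the corresponding estimators search exhaustively.

In this paper we construct one polynomial-time estimator with three properties.

1. On every weighted network, its error is bounded by a Laplacian log-determinant of the relevant subgraph.
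2. This bound cannot be improved in order for any unweighted relevant subgraph without isolated vertices, if the rest of the network is arbitrary.
3. On every individual graph, it is minimax rate-optimal for $q$ variables in $g$ modules. The rate is $(\sigma^2/n)\{q\log(e\Gamma/q)+g\log(ep/g)\}$, where $\Gamma$ is the size of the largest neighborhood of such a set.

To our knowledge, no efficient method was previously known to be minimax on an arbitrary given graph.

Section 2 defines the complexity measures and the estimator. Section 3 states the error bound and the optimality results. Section 4 gives examples and a comparison with Grace, and Section 5 discusses limitations. The proofs are in the Supplement that follows.

## 2. Regression for covariates on a general graph

Let $G=(V,E,w)$ be an undirected graph on $V=\{1,\dots,p\}$, with positive edge weights and no loops. Write $d_u=\sum_v w(u,v)$, and let $D_u$ be the number of neighbors of $u$. We observe

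$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).$$

We assume one of the following conditions, with $0<b\le B$ and $\kappa=B/b$.

- **(A1)** $X$ is fixed, and the eigenvalues of $X^TX/n$ lie in $[b,B]$.
- **(A1′)** The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$, and the eigenvalues of $\Sigma$ lie in $[b,B]$.

Condition (A1) is that of Li and Li (2010). Condition (A1′) allows $p\gg n$. The numbers $b$, $B$ and $\sigma$ are known, but $\Sigma$ is not.

The vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. Norms are Euclidean, and $\log_+x=\max(\log x,0)$. The letters $c,C$ denote positive universal constants, and $C_\kappa$ depends only on $\kappa$. Their values may change between occurrences.

### 2.1. Two measures of complexity

Let $S\subset V$ have $q\ge1$ elements and induce $g$ connected components, which we call modules. Let $L_S$ be the Laplacian of the induced subgraph:

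$$v^TL_Sv=\sum_{\{u,u'\}\subset S}w(u,u')(v_u-v_{u'})^2.$$

Let $\bar d_S=q^{-1}\sum_{u\in S}d_u$ be the average degree of $S$ in the whole network. Let $N[S]$ consist of $S$ and its neighbors, and put $N^2[S]=N[N[S]]$. Define

$$\Psi_1(S)=2q-\log\det\Big(\frac{L_S}{\bar d_S}+\frac qp I\Big),\qquad
\Psi_2(S)=q\log\frac{e|N^2[S]|}{q}+g\log\frac pq .$$

We set $L_S/\bar d_S=0$ if $\bar d_S=0$. Let $\Psi=\min(\Psi_1,\Psi_2)$ and $\Psi(\varnothing)=0$.

The determinant is the one that normalizes a Gaussian Markov random field on $S$. Grace uses the quadratic form of such a field, whereas our bound uses its normalizing constant.

Since $L_S/\bar d_S$ is positive semidefinite with trace at most $q$, the determinant lies between $(q/p)^q$ and $2^q$. Therefore

$$q\le\Psi_1(S)\le 2q+q\log(p/q).\tag{2.1}$$

The two ends are the rates with known support and with no network.

False edges have only a logarithmic effect. If adding arbitrary edges multiplies $\bar d_S$ by $a$, then $\Psi_1(S)$ increases by at most $q\log a$, because $L_S$ can only increase.

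### 2.2. The expanded graph

We build a random unweighted graph $\mathcal G$ whose nodes include $V$, independently of the data. A *heap of size $k$* is the binary tree on $1,\dots,k$ in which $j\ge2$ is joined to $\lfloor j/2\rfloor$.

1. Give each edge $e\in E$ an independent exponential clock of rate $w(e)$. At each vertex, rank the incident edges by increasing clock.
2. For each nonisolated vertex $u$, create a heap of size $D_u$ and join its node 1 to $u$. If the edge $\{u,v\}$ has rank $i$ at $u$ and rank $j$ at $v$, join node $i$ of the heap of $u$ to node $j$ of the heap of $v$.
3. Repeat steps 1 and 2 with new heaps and the weights $w'(u,v)=1/\min(D_u,D_v)$ on $E$.
4. Create a root $o$, joined to node 1 of a heap of size $p$. Join the nodes of this heap to $V$ by a uniformly random bijection.

The graph $\mathcal G$ is connected, has $O(p+|E|)$ nodes and has maximum degree at most four. For $T\subset V$, let $\tau(T)$ be the least number of edges in a subtree of $\mathcal G$ containing $o$ and $T$. The function $\tau$ is monotone and subadditive, and $|T|\le\tau(T)$.

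Replacing vertices of high degree by trees is a standard device. The new point is that this random ordering preserves both complexity measures.

**Theorem 2.1.** *For every $G$, $S\subset V$ and $t\ge1$, with probability at least $1-3e^{-t}$,*

$$\tau(S)\le C\{\Psi(S)+t\}.$$

Two effects are at work. A variable with many relevant neighbors is likely to have one of them near the top of its heap. Many relevant neighbors of one hub can share the upper levels of the hub's heap.

### 2.3. A Steiner pursuit algorithm

We use the prize-collecting Steiner tree algorithm of Goemans and Williamson (1995), with the guarantee recorded by Chudak, Roughgarden and Williamson (2004). Given a rooted graph with nonnegative edge costs and node prizes, it finds in polynomial time a subtree containing the root such that

$$\tfrac12\,\text{cost}+\text{omitted prizes}\le\min\{\text{cost}+\text{omitted prizes}\}.$$

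The minimum is over all subtrees containing the root.

Apply it to $\mathcal G$ with unit costs, prizes $v_u^2/\lambda$ on $V$, and zero prizes elsewhere. Let $T=\mathrm{GW}(v,\lambda)$ be the set of vertices of $V$ in the resulting tree. Then

$$\|v_T\|^2-\tfrac12\lambda\tau(T)\ge\|v_S\|^2-\lambda\tau(S)\qquad\text{for all }S\subset V.\tag{2.2}$$

Rescale $X$ so that $B=1$, and undo the scaling at the end. Set

$$H=4800\kappa^2,\quad R=\lceil48\kappa\log H\rceil,\quad J=396+R(16H+1),\quad\lambda_*=208J\sigma^2/n.$$

Let $j_0$ be the least nonnegative integer with $2^{j_0}\lambda_*\ge\|y\|^2/n+\sigma^2$. Start from $T=\varnothing$ and $\tilde\beta=0$. For $j=j_0,\dots,0$, put $\lambda=2^j\lambda_*$ and perform two steps.

- **Grow.** Repeat $R$ times:
$$z\leftarrow X^T(y-X\tilde\beta)/n,\qquad T\leftarrow T\cup\mathrm{GW}(z_{T^c},\lambda),\qquad\tilde\beta\leftarrow\tilde\beta+z_T/3.$$
- **Prune.** Set $T\leftarrow\mathrm{GW}(\tilde\beta,\kappa^2\lambda)$ and $\tilde\beta\leftarrow\tilde\beta_T$.

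The final iterate is the estimator $\hat\beta$. There are at most $C_\kappa\log(2+n+\|y\|^2/\sigma^2)$ iterations. Each uses at most two matrix–vector products and one Steiner call.

Steiner trees were used to find gene modules by Dittrich et al. (2008). Their use inside a regression iteration is due to Hegde, Indyk and Schmidt (2015), who also give a nearly linear time implementation. The decreasing threshold is similar to that of Ndaoud (2020).

## 3. Error bounds, variable selection and minimax optimality

### 3.1. Error bound and variable selection

The first result is nonasymptotic and holds for every network and every coefficient vector.

**Theorem 3.1.** *Fix $\beta\in\mathbb R^p$, $S\subset V$ and $t\ge1$, and let*

$$s=\Psi(S)+t+nB\|\beta_{S^c}\|^2/\sigma^2.$$

*Assume either (A1), or (A1′) with $n\ge C_\kappa s$. With probability at least $1-9e^{-t}$, the estimator $\hat\beta$ has at most $Cs$ nonzero entries and*

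$$\|\hat\beta-\beta\|^2\le C_\kappa\Big\{\|\beta_{S^c}\|^2+\frac{\sigma^2(\Psi(S)+t)}{nB}\Big\}.$$

The prediction error is at most $B$ times this bound. The algorithm uses neither $S$ nor $t$, so $S$ can be chosen to minimize the bound. In particular, $S$ may include irrelevant variables that connect relevant ones. By (2.1), a useless network costs at most a constant factor relative to the usual sparse minimax rate.

**Corollary 3.2.** *In Theorem 3.1, let $S$ be the support of $\beta$, and suppose that $|\beta_u|\ge\mu$ on $S$. Set the entries of $\hat\beta$ smaller than $\mu/2$ in absolute value to zero. On the same event, the number of false inclusions, omissions and sign errors is at most $C_\kappa\sigma^2(\Psi(S)+t)/(nB\mu^2)$.*

Indeed, each error contributes at least $\mu^2/4$ to $\|\hat\beta-\beta\|^2$. When $\Psi(S)=O(q)$, coefficients of order $\sigma/\sqrt{nB}$ suffice to keep the number of errors below any fixed fraction of $q$, however large $p$ is.

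### 3.2. The minimax rate on every graph

For a family $\mathcal S$ of subsets of $V$, let $\Theta(\mathcal S)$ be the set of vectors whose support lies in a member of $\mathcal S$.

For $1\le g\le q$, let $\mathcal S(q,g)$ consist of the sets with at most $q$ vertices and at most $g$ modules. We assume that some member has exactly $q$ vertices, since otherwise $q$ can be lowered. Put

$$\Gamma=\max_{S\in\mathcal S(q,g)}|N[S]|,\qquad\psi_G(q,g)=q\log\frac{e\Gamma}{q}+g\log\frac{ep}{g}.$$

**Theorem 3.3.** *Let $G$ be any graph, and write $\psi=\psi_G(q,g)$ and $\Theta=\Theta(\mathcal S(q,g))$.*

*(a) Let $t\ge1$. Assume either (A1), or (A1′) with $n\ge C_\kappa(\psi+t)$. Then*

$$\sup_{\beta\in\Theta}\Pr\Big(\|\hat\beta-\beta\|^2>C_\kappa\frac{\sigma^2(\psi+t)}{nB}\Big)\le9e^{-t}.$$

*(b) Under (A1) or (A1′), every estimator $\check\beta$ satisfies*

$$\sup_{\beta\in\Theta}\Pr\Big(\|\check\beta-\beta\|^2\ge c\,\frac{\sigma^2\psi}{nB}\Big)\ge\frac17.\tag{3.1}$$

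No constant depends on the graph. In this regime, therefore, no network has a gap in rate between polynomial-time estimation and exhaustive search.

### 3.3. Optimality of the determinant

The determinant can be much smaller than $\psi_G(q,g)$ when the relevant variables have many links among themselves. In an unweighted graph, let $k_u$ be the number of neighbors of $u$ in $S$.

**Proposition 3.4.** *If $G$ is unweighted and $S$ has $q$ vertices and $g$ modules, then*

$$\Psi_1(S)\le Cq+\sum_{u\in S:\,k_u\ge1}\log_+\frac{\bar d_S}{k_u}+g\log\frac pq.$$

Suppose, for example, that $G$ is $D$-regular and that each relevant variable has at least a fraction $\gamma$ of its neighbors relevant. Every module then has at least $1+\gamma D$ vertices, so

$$\Psi_1(S)\le Cq+q\log\frac1\gamma+\frac{q\log(p/q)}{1+\gamma D}.\tag{3.2}$$

For fixed $\gamma>0$ and $D\ge\log p$, this is $O(q)$. The estimator then has the rate of least squares on the true support.

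The next result shows that no bound depending only on the relevant subgraph and its average degree can be better in order.

**Theorem 3.5.** *Let $F$ be any unweighted graph on $q$ vertices without isolated vertices. Let $d$ be at least its average degree, and let $p\ge q(d+1)$. There is an unweighted network on $p$ vertices with the following property. The family $\mathcal S$ of sets $S$ that induce a copy of $F$ and have $\bar d_S\le2d$ is nonempty. Under (A1) or (A1′), inequality (3.1) holds for every estimator, with $\Theta=\Theta(\mathcal S)$ and $\psi=\max_{S\in\mathcal S}\Psi_1(S)$.*

## 4. Examples and comparison with Laplacian smoothing

The table evaluates Theorem 3.3 on several networks. The term $g\log(ep/g)$ is to be added in each row.

| Network | Order of $\Gamma$ | Order of $q\log(e\Gamma/q)$ |
|---|---|---|
| Bounded degree | $q$ | $q$ |
| $D$-regular with large girth | $qD$ | $q\log(eD)$ |
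| At least $g$ disjoint stars or cliques, each of size $D+1$ | $gD$ | $q\log(eg(D+1)/q)$ |
| One vertex adjacent to all others | $p$ | $q\log(ep/q)$ |

The star network is the transcription factor model simulated by Li and Li (2010). When a fixed fraction of each active star is relevant, the rate is $q+g\log(ep/g)$, whatever the degree of the hubs.

We next show that Laplacian smoothing cannot achieve (3.2). Let $L$ be the normalized Laplacian of Li and Li (2010). Grace and aGrace minimize

$$\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\beta^TL^*\beta.\tag{4.1}$$

Here $L^*$ is obtained by multiplying each off-diagonal entry $L(u,v)$ by the product of the signs assigned to $u$ and $v$. For Grace all signs are positive.

**Proposition 4.1.** *Suppose that $X^TX=nI$, $|S|=q$ and $1_S^TL1_S\ge q/2$. Let $\beta=\sigma\{\log(p/q)/n\}^{1/2}1_S$. With probability tending to one as $p/q\to\infty$, the minimizer $\check\beta$ of (4.1) satisfies*

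$$\|\check\beta-\beta\|^2\ge\frac{\sigma^2q\log(p/q)}{64n}$$

*simultaneously for all $\lambda_1,\lambda_2\ge0$ and all choices of signs.*

On a regular graph, the condition says that on average at least half of the neighbors of a relevant variable are irrelevant.

For example, let $D\asymp p^{1/3}$ and $q\le p^{1/2}$, and let 1% of the neighbors of each relevant variable be relevant. Our estimator has error $O(\sigma^2q/n)$. Grace and aGrace lose a factor of order $\log p$, even with the best tuning and the true signs. The maximum-degree bound $q\log D$ loses the same factor.

## 5. Discussion

The value of a network for locating relevant variables can be measured by a Laplacian determinant and by neighborhood growth. Both bounds are attained by randomly reducing the network to bounded degree and then fitting a connected support.

The results have several limits. The constants are far from optimized, and we report no numerical study. We leave the nonzero coefficients unrestricted. If they are nearly equal on sets with few outgoing edges, smoothing can improve on $\sigma^2q/n$, and our method does not seek that gain.

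Theorem 3.3 holds on each graph, while Theorem 3.5 uses a least favorable surrounding network and covers unweighted patterns only. We do not know whether $N^2[S]$ can be replaced by $N[S]$ in $\Psi_2$ for a polynomial-time method. Optimal use of edge directions also remains open.

## Supplementary material: proofs

### A.1. Two lemmas on random clocks

The first lemma is an exponential-moment version of the random perturbation bounds of Barvinok and Samorodnitsky (2007) and Hazan and Jaakkola (2012).

**Lemma A.1.** *Let $x_e$ be finitely many independent exponential variables with rates $a_e$. For every nonempty family $\mathcal F$ of index sets,*

$$\mathbb E\min_{F\in\mathcal F}\prod_{e\in F}x_e\le\Big(\sum_{F\in\mathcal F}\prod_{e\in F}\frac{a_e}2\Big)^{-1}.$$

*Proof.* We use induction on the number of indices. With no indices, both sides equal one.

Fix an index $e$. Let $M_0$ be the minimum over sets not containing $e$. Let $M_1$ be the minimum over sets containing $e$, with the factor $x_e$ removed. If either subfamily is empty, the claim follows directly from the induction hypothesis.

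Otherwise put $r=a_eM_0/M_1$. Since $e^{-r}\ge(2-r)/(2+r)$,

$$\mathbb E\{\min(M_0,x_eM_1)\mid M_0,M_1\}=M_0\frac{1-e^{-r}}r\le\Big(\frac1{M_0}+\frac{a_e}{2M_1}\Big)^{-1}.$$

The right side is concave and increasing in $(M_0,M_1)$. Jensen's inequality and the induction hypothesis finish the proof. ∎

Add to $G$ a vertex $0$ joined to all of $V$. Fix one of the two weightings $\omega\in\{w,w'\}$, a number $\theta>0$, and sets $S\subset U\subset V$ with $|S|=q\ge1$. Put $a_e=\theta\omega(e)$ for $e\in E$, and $a_e=q/p$ for the edges at $0$. Let

$$A=q+\theta\sum_{u\in U}\sum_v\omega(u,v).$$

**Lemma A.2.** *Let $\mathcal F$ be a nonempty family of connected edge sets within $U\cup\{0\}$. Suppose that each has at most $m$ edges and covers $S\cup\{0\}$. Put $Z=\sum_{F\in\mathcal F}\prod_{e\in F}a_e$ and $\Lambda=1+A/m$. With probability at least $1-3e^{-t}$,*

$$\tau(S)\le C\{m\log(e\Lambda)+\log_+(1/Z)+t\}.$$

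*Proof.* Rescaling all clocks in a heap does not change their order. We may therefore generate the heaps for $\omega$, and the root heap, from independent exponential variables $x_e$ of rates $a_e$. We regard the root heap as the heap of $0$.

Unrestricted sums over $e$ below run over the edges with an endpoint in $U\cup\{0\}$. Their total rate is at most $A$. Since the density of $x_e$ is at most $a_e$,

$$\mathbb E\min(1,x_e^{-2})\le2a_e,\qquad\mathbb E\max\{1,(\Lambda x_e)^{-1/2}\}\le1+a_e/\Lambda.\tag{A.1}$$

Each of the following events has probability at least $1-e^{-t}$:

$$\sum_e\min(1,x_e^{-2})\le4A+t,\qquad\sum_e\log_+\frac1{\Lambda x_e}\le2m+2t,$$

$$\sum_{e\in F}\log x_e\le m\log2-\log Z+t\quad\text{for some }F\in\mathcal F.$$

The first two follow from (A.1) and the exponential Markov inequality, using $e^v\le1+2v$ on $[0,1]$ and $A/\Lambda\le m$. The third follows from Lemma A.1 and Markov's inequality.

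Work on the intersection of these events. Since $\log_+x\le\log x+\log\Lambda+\log_+(1/(\Lambda x))$, the set $F$ above satisfies

$$\sum_{e\in F}\log_+x_e\le3m+m\log\Lambda-\log Z+3t.\tag{A.2}$$

For each edge of $F$, include in $\mathcal G$ the corresponding link and the heap paths leading to it. The result is a connected subgraph containing $o$ and $S$. We count its nodes.

Let $Y_u$ be the sum of $\min(1,x_e^{-2})$ over the edges in the heap of $u$. The rank of $e$ in that heap is at most $Y_u\max(1,x_e)^2$.

For any $r\ge1$, the heap levels $\ell$ with $2^\ell\le r$ contain fewer than $2r$ nodes in total. The path to node $j$ has at most $1+\log_+(j/r)/\log2$ nodes outside those levels. For the heap of $u$, take $r_u=1+Y_u/\Lambda$.

The set $F$ covers at most $m+1$ vertices, and each edge appears in at most two heaps. Over the covered vertices,

$$\sum_ur_u\le m+1+2(4A+t)/\Lambda\le9m+1+2t.$$

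Consequently,

$$\tau(S)\le m+2\sum_ur_u+2\sum_{e\in F}\Big(1+\frac{\log\Lambda+2\log_+x_e}{\log2}\Big).$$

Now apply (A.2). ∎

### A.2. Proof of Theorem 2.1

The empty set is trivial. For nonempty $S$ we prove the bound for each of $\Psi_1$ and $\Psi_2$. Only the smaller one needs to be invoked.

**The determinant bound.** In Lemma A.2 take $\omega=w$, $U=S$, $m=q$ and $\theta=1/\bar d_S$, with $\theta=1$ if $\bar d_S=0$. Let $\mathcal F$ be the family of spanning trees on $S\cup\{0\}$. Then $\Lambda\le3$, and the matrix-tree theorem gives

$$Z=\det\{L_S/\bar d_S+(q/p)I\}.$$

Both $q$ and $\log_+(1/Z)$ are at most $\Psi_1(S)$, which proves the bound.

**The neighborhood bound.** Take $\omega=w'$, $\theta=1$ and $U=N[S]$. Let $E_S$ be the set of edges of $G$ with an endpoint in $S$. Let $\mathcal F_0$ consist of the subsets of $E_S$ that have at most $2q$ edges and connect $S$ into at most $g$ components. We first show that

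$$Z_0:=\sum_{F\in\mathcal F_0}\prod_{e\in F}w'(e)\ge\exp\{-Cq\log(e|U|/q)\}.\tag{A.3}$$

Give the edges of $E_S$ independent exponential clocks $x_e$ of rates $w'(e)$. A *cluster at time $x$* is a component of the graph on $U$ formed by the edges with $x_e\le x$.

Fix $u\in S$ and an integer $k\ge1$. Grow a set $W$ from $\{u\}$ by first-passage percolation: an edge starts its clock when its first endpoint enters $W$, and adds its other endpoint when it rings. Stop when $|W|=k$ or when $W$ contains the module of $u$.

Before stopping, some $v\in W\cap S$ has a neighbor in $S\setminus W$. Every edge at $v$ belongs to $E_S$ and has rate at least $1/D_v$. There are two cases.

- If $D_v\le2k$, the edge to that neighbor has rate at least $1/(2k)$.
- If $D_v>2k$, at least half of the edges at $v$ leave $W$, and their total rate is at least $1/2$.

By the memoryless property, each step has expected duration at most $2k$. The expected stopping time is thus at most $2k^2$. Every edge used has a clock no larger than the stopping time. Hence, except with probability $2k^2/x$, the cluster of $u$ at time $x$ has at least $k$ vertices or contains the module of $u$.

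Let $K(x)$ be the number of clusters that meet $S$. At most $g$ clusters contain a module, and at most $|U|/k$ have $k$ or more vertices. For $x\ge1$, the choice $k=\lceil x^{1/3}\rceil$ gives

$$\mathbb E(K(x)-g)_+\le|U|/k+2qk^2/x\le9|U|x^{-1/3}.$$

As $x$ increases, the partition of $S$ induced by the clusters coarsens from $q$ classes to at most $g$. Let $T_1,\dots,T_{q-g}$ be the times of the first $q-g$ mergers.

No edge of $E_S$ has both endpoints outside $S$. So the $i$th merger can be realized by at most two edges, each with clock at most $T_i$. These edges form a member of $\mathcal F_0$. Moreover,

$$\mathbb E\sum_i\log_+T_i=\int_1^\infty\mathbb E(K(x)-g)_+\frac{dx}x\le\int_1^\infty\min(q,9|U|x^{-1/3})\frac{dx}x=Q,$$

where $Q=3q\log(9e|U|/q)$.

By Markov's inequality, with probability at least $1/2$ some $F\in\mathcal F_0$ has $\sum_{e\in F}\log_+x_e\le4Q$. Using (A.1),

$$\tfrac12e^{-8Q}\le\mathbb E\sum_{F\in\mathcal F_0}\prod_{e\in F}\min(1,x_e^{-2})\le4^qZ_0.$$

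This proves (A.3).

To each $F\in\mathcal F_0$, add an edge from $0$ to the least vertex of $S$ in each component that meets $S$. The resulting family satisfies the hypotheses of Lemma A.2 with $m=3q$ and $Z\ge(q/p)^gZ_0$. Finally,

$$\sum_{u\in U}\sum_vw'(u,v)\le\sum_{u\in U}\sum_{v\sim u}\Big(\frac1{D_u}+\frac1{D_v}\Big)\le2|N^2[S]|.$$

Thus $\Lambda\le2|N^2[S]|/q$, and Lemma A.2 gives $\tau(S)\le C\{\Psi_2(S)+t\}$. ∎

### A.3. Proof of Theorem 3.1

Assume $B=1$. Condition on $\mathcal G$, on the event of Theorem 2.1. After multiplying $s$ by a universal constant, we have

$$s\ge\max\{\tau(S),\,t,\,n\|\beta_{S^c}\|^2/\sigma^2\}.$$

Put $n_0=\infty$ under (A1) and $n_0=n/22$ under (A1′). The sample size assumption allows us to require $Js\le n_0/4$. Write

$$\hat\Sigma=X^TX/n,\qquad\xi=X^T(y-X\beta_S)/n,\qquad\nu=208\sigma^2/n.$$

**Uniform bounds.** We claim that, with probability at least $1-6e^{-t}$, the following hold for all $T\subset V$ and all $v$ supported on $T$:

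$$v^T\hat\Sigma v\le2\{1+(\tau(T)+s)/n_0\}\|v\|^2,\tag{A.4}$$

$$\|v\|^2/(4\kappa)\le v^T\hat\Sigma v\le3\|v\|^2\quad\text{if }\tau(T)+s\le Js,\tag{A.5}$$

$$\|\xi_T\|^2\le\nu(\tau(T)+s).\tag{A.6}$$

A rooted subtree of $\mathcal G$ with $j$ edges is described by a walk of length $2j$. Hence there are at most $4^{2j}2^j=32^j$ sets $T$ with $\tau(T)=j$, and $\sum_Te^{-5\tau(T)}\le1.3$.

We use two standard Gaussian bounds [Davidson and Szarek (2001)].

- For an $n\times k$ standard Gaussian matrix $M$, all unit vectors $v$ satisfy $\big|\|Mv\|-\sqrt n\big|\le\sqrt k+\sqrt{2x}$, except with probability $2e^{-x}$.
- A standard Gaussian vector in $\mathbb R^k$ has norm at most $\sqrt k+\sqrt{2x}$, except with probability $e^{-x}$.

Take $k=|T|$ and $x=5\tau(T)+t$, so that $(\sqrt k+\sqrt{2x})^2\le22(\tau(T)+s)$. A union bound proves (A.4) and (A.5) under (A1′). Under (A1) they are immediate.

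Except with probability $2e^{-t}$, we also have

$$\|\varepsilon\|^2\le2\sigma^2(n+2t),\qquad\|X\beta_{S^c}\|^2\le4n\|\beta_{S^c}\|^2\le4\sigma^2s.\tag{A.7}$$

Under (A1), the vector $X^T\varepsilon$ is Gaussian with covariance at most $n\sigma^2I$. Under (A1′), it is Gaussian given $\varepsilon$, with covariance at most $\|\varepsilon\|^2I\le4n\sigma^2I$. A second union bound gives

$$\|(X^T\varepsilon/n)_T\|^2\le88\sigma^2(\tau(T)+s)/n.$$

By (A.4), (A.7) and $s\le n_0$, we have $\|(\hat\Sigma\beta_{S^c})_T\|^2\le16\sigma^2(\tau(T)+s)/n$. These two bounds give (A.6). The failure probabilities total at most $(2.6+2+1.3)e^{-t}$.

**The invariant.** Put $\Delta=\beta_S-\tilde\beta$ and $h=\Delta^T\hat\Sigma\Delta$. We show that every stage begins with

$$\operatorname{supp}\tilde\beta\subset T,\qquad\tau(T)\le394s,\qquad h\le H\lambda s.\tag{A.8}$$

Initially this holds, because (A.7) gives $\|X\beta_S\|^2/n\le30s(\|y\|^2/n+\sigma^2)$. At every stage $\lambda\ge J\nu$.

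**A growth step.** Suppose that $h\le H\lambda s$. We have $z=\hat\Sigma\Delta+\xi$. Let $T'=\mathrm{GW}(z_{T^c},\lambda)$ and $\tau'=\tau(T')$. Comparing with the empty set in (2.2), and using (A.4) and (A.6),

$$\frac{\lambda\tau'}2\le\|z_{T'}\|^2\le4\Big(1+\frac{\tau'+s}{n_0}\Big)h+2\nu(\tau'+s)\le4H\lambda s+\frac\lambda4(\tau'+s).$$

Thus $\tau'\le(16H+1)s$. As long as the bound on $h$ persists, the enlarged set $U=T\cup T'$ therefore satisfies $\tau(U\cup S)+s\le Js$ in each of the $R$ steps. So (A.5) applies to $U\cup S$, and $\|\xi_{U\cup S}\|^2\le\lambda s$.

The updated value of $h$ is

$$h^+=h-\tfrac23\langle z-\xi,z_U\rangle+\tfrac19z_U^T\hat\Sigma z_U\le h-\tfrac16\|z_U\|^2+\tfrac23\|\xi_U\|^2.$$

Comparing with $S$ in (2.2) gives $\|z_U\|^2\ge\|z_{T\cup S}\|^2-\lambda s$.

The vector $\Delta$ is supported on $T\cup S$, and $\|\Delta\|^2\le4\kappa h$. By Cauchy–Schwarz, $\|(\hat\Sigma\Delta)_{T\cup S}\|^2\ge h/(4\kappa)$. Hence $\|z_{T\cup S}\|^2\ge h/(8\kappa)-\lambda s$. Combining these inequalities,

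$$h^+\le\Big(1-\frac1{48\kappa}\Big)h+\lambda s.$$

Since $H\ge48\kappa$, the bound $h\le H\lambda s$ does persist. After $R$ steps, $h\le49\kappa\lambda s$, and so $\|\Delta\|^2\le196\kappa^2\lambda s$.

**The pruning step.** For the new set $T$, inequality (2.2) gives

$$\|\tilde\beta_{T^c}\|^2+\tfrac12\kappa^2\lambda\tau(T)\le\|\tilde\beta_{S^c}\|^2+\kappa^2\lambda s\le197\kappa^2\lambda s.$$

Hence $\tau(T)\le394s$ and $\|\tilde\beta_T-\beta_S\|^2\le800\kappa^2\lambda s$. By (A.5), the new $h$ is at most $2400\kappa^2\lambda s=H(\lambda/2)s$. This is (A.8) for the next stage.

At the last stage, $|T|\le394s$ and $\|\hat\beta-\beta_S\|^2\le800\kappa^2\lambda_*s$. The triangle inequality completes the proof. ∎

### A.4. Proof of Theorem 3.3

We first record a lower bound of the usual Fano type.

**Lemma A.3.** *Let $V_1,\dots,V_r$ be disjoint nonempty subsets of $V$. Suppose that $\Theta$ contains every vector supported on their union with at most one nonzero entry in each. Then (3.1) holds with $\psi=\sum_j\log(2|V_j|)$ and $c=1/48$.*

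*Proof.* Put $M_j=2|V_j|$ and $\mu_j^2=\sigma^2\log M_j/(3nB)$. Independently in each block, choose a uniform coordinate and a uniform sign, and give that coordinate magnitude $\mu_j$. Decode each block of $\check\beta$ to the nearest of its $M_j$ possible values.

Condition on the other blocks. The Kullback–Leibler divergence of each hypothesis from the model with block $j$ equal to zero is at most $nB\mu_j^2/(2\sigma^2)=(\log M_j)/6$. By data processing, the probability $a$ of correct decoding satisfies

$$\mathrm{kl}(a,1/M_j)\le(\log M_j)/6,$$

where kl is the binary divergence. Since $\mathrm{kl}(3/4,1/M)>(\log M)/6$ for every integer $M\ge2$, we obtain $a\le3/4$.

Let $W$ be the sum of $\mu_j^2$ over the wrongly decoded blocks. Then $W\le\sum_j\mu_j^2$ and $\mathbb EW\ge\frac14\sum_j\mu_j^2$. Hence $W\ge\frac18\sum_j\mu_j^2$ with probability at least $1/7$. Finally, $\|\check\beta-\beta\|^2\ge W/2$. ∎

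Taking $r$ blocks of size $\lfloor P/r\rfloor$ shows that the $r$-sparse vectors on $P\ge r$ coordinates satisfy (3.1) with $\psi=r\log(eP/r)$.

Every set of $g$ vertices belongs to $\mathcal S(q,g)$. This gives the lower bound $g\log(ep/g)$. If $q=1$, both parts of the theorem follow from this bound, (2.1) and Theorem 3.1. Assume from now on that $q\ge2$.

Let $\Gamma(r)$ be the maximum of $|N[S]|$ over sets with at most $r$ vertices and at most $g$ modules. Put $k=\lfloor q/2\rfloor\ge q/3$. We claim that

$$\Gamma(2q)\le12\,\Gamma(k).\tag{A.9}$$

Take a set with at most $2q$ vertices and at most $g$ modules. Traverse a spanning tree of each module in depth-first order, including returns, and concatenate the walks. The resulting list has at most $4q$ entries. Cut it into at most 12 consecutive pieces of length at most $k$. Each piece is a set with at most $g$ modules, and their neighborhoods cover the neighborhood of the original set. This proves (A.9).

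**Part (a).** Let $S\in\mathcal S(q,g)$. Split $N[S]$ into at most $2\Gamma/q$ sets of size at most $q$, using $q\le\Gamma$. The union of $S$ with any one of them has at most $2q$ vertices and at most $g$ modules. By (A.9),

$$|N^2[S]|\le(2\Gamma/q)\Gamma(2q)\le24\Gamma^2/q.$$

The function $x\log(eP/x)$ is increasing on $(0,P]$. Applying this to both terms of $\Psi_2(S)$ gives $\Psi_2(S)\le C\psi$. Now use Theorem 3.1.

**Part (b).** By (A.9), some set $S_0$ with at most $k$ vertices and at most $g$ modules has $P:=|N[S_0]|\ge\Gamma/12$. Adding any $k$ or fewer vertices of $N[S_0]$ to $S_0$ gives a member of $\mathcal S(q,g)$.

Thus $\Theta$ contains all $r$-sparse vectors on $N[S_0]$, where $r=\min(k,P)\ge q/12$. This gives the lower bound

$$r\log(eP/r)\ge(q/12)\log(e\Gamma/q).$$

Taking the larger of the two lower bounds proves (b). ∎

### A.5. Proofs of Proposition 3.4 and Theorem 3.5

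A connected unweighted graph with $r\ge2$ vertices and degrees $k_u$ has at least $e^{-Cr}\prod_uk_u$ spanning trees. We include a proof, following the method of Alon (1990) and Kostochka (1995).

Let each vertex point to an independent uniform neighbor. Each component of the resulting directed graph has exactly one cycle. Call a vertex of least degree on that cycle its root, breaking ties by label.

Cycles longer than the logarithm of their root's degree contribute at most $r$ in total to $\sum_{\text{roots}}\log k_u$. The probability that $u$ is the root of a cycle of length at most $\log k_u$ is at most $(\log k_u)/k_u$. To see this, follow the pointers from $u$ through vertices of degree at least $k_u$. Each new pointer returns to $u$ with probability at most $1/k_u$. Therefore

$$\mathbb E\sum_{\text{roots}}\log k_u\le r+\sum_u(\log k_u)^2/k_u\le2r.$$

So at least half of the $\prod_uk_u$ assignments have $\prod_{\text{roots}}k_u\le e^{4r}$. For each such assignment, delete the pointers leaving the roots and extend the forest to a spanning tree.

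Given the tree, the assignment is determined by the forest, the roots and the deleted pointers. There are at most $2^r2^re^{4r}$ possibilities. This proves the bound on spanning trees.

*Proof of Proposition 3.4.* In the matrix-tree expansion of the determinant, keep only the trees that join $0$ to one fixed vertex in each module and to no other vertex. If the modules have sizes $r_i$, the determinant is at least

$$(q/p)^g\,e^{-Cq}\prod_i\bar d_S^{-(r_i-1)}\prod_{u:\,k_u\ge1}k_u.$$

Factors with $r_i=1$ are read as one. Now take logarithms. If $\bar d_S\ge1$, use $r_i-1\le r_i$ for the modules with $r_i\ge2$. If $\bar d_S<1$, the last two products are at least one. ∎

*Proof of Theorem 3.5.* Let $k_u$ be the degrees of $F$, and let $g$ be its number of components. Replace each vertex $u$ by an independent set of $m_u=\lceil d/k_u\rceil$ vertices, and each edge by a complete bipartite graph. This uses at most $q(d+1)$ vertices. Let $G$ consist of $M=\lfloor p/(q(d+1))\rfloor$ disjoint copies of this graph, padded with isolated vertices.

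For each component of $F$, choose one of the $M$ copies, and within it choose one representative of each vertex. The chosen set induces $F$. Its total degree is $\sum_uk_um_u\le2qd$, so it belongs to $\mathcal S$.

Apply Lemma A.3 first to the choice of representatives and then to the choice of copies. This gives (3.1) for each of

$$\psi'=\sum_u\log(2m_u),\qquad\psi''=g\log(2M).$$

A component containing a vertex of degree $k$ has at least $k+1$ vertices. Since $d\ge1$, its contribution to $\psi'$ is at least

$$\log(2d/k)+k\log2\ge\log(4d)\ge\log(d+1).$$

Also $p/q\le2M(d+1)$, so $g\log(p/q)\le\psi'+\psi''$. Moreover $q\log2\le\psi'$ and $\log_+(2d/k_u)\le\log(2m_u)$.

Proposition 3.4 now gives $\Psi_1(S)\le C\max(\psi',\psi'')$ for every $S\in\mathcal S$. ∎

### A.6. Proof of Proposition 4.1

Measure coefficients in units of $\sigma/\sqrt n$. The least squares estimate is then $\mu1_S+\eta$, where $\mu^2=\log(p/q)$ and $\eta\sim N(0,I)$. With rescaled tuning parameters $a_1,a_2\ge0$, the optimality condition is

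$$\mu1_S+\eta-\check\beta=a_1\zeta+a_2L^*\check\beta,\tag{A.10}$$

where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $\check\beta$. For every choice of signs, $L^*$ has operator norm at most 2 and $1_S^TL^*1_S\ge1_S^TL1_S\ge q/2$.

With probability tending to one, $1_S^T\eta\le\mu q/8$ and more than $46q$ indices outside $S$ have $|\eta_u|\ge\mu$. The second statement holds because that count is binomial with mean at least $c\sqrt{pq}/\mu$, whose ratio to $q$ diverges. Work on this event, which does not depend on the tuning or the signs.

Suppose that $\|\check\beta-\mu1_S\|\le\mu\sqrt q/8$. Then at most $q/64$ entries of $\check\beta$ in $S$ are nonpositive, so $1_S^T\zeta\ge q/2$. Also $1_S^TL^*\check\beta\ge\mu q/4$. Summing (A.10) over $S$ gives

$$a_1q/2+a_2\mu q/4\le\mu q/4.$$

Hence $a_1\le\mu/2$ and $a_2\le1$.

By (A.10), every $u\notin S$ with $|\eta_u|\ge\mu$ then has $|((I+a_2L^*)\check\beta)_u|\ge\mu/2$. But

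$$\|(I+a_2L^*)\check\beta\|^2\le9(9/8)^2\mu^2q,$$

so there are fewer than $46q$ such indices. This is a contradiction. ∎
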